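\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Seats versus Participation in Flexible Representative Democracy\\[4pt]
\large Tight Bounds for High-Dimensional Spatial Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many representatives are needed to reproduce Direct Democracy, and how many of them voter participation can replace. Voters and representatives are points in $\R^d$, and a binary issue is a hyperplane. The weighted majority of the representatives must side with the voters on every issue whose popular margin is at least $\gamma$. As in the Flexible Representative Democracy of Abramowitz and Mattei, a share $\alpha$ of each vote goes to representatives who agree with the voter on the issue at hand, and the rest follows fixed default weights.

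For every fixed $a>0$, all margins $d^{-a}\le\gamma\le 1/2$ and all $\alpha\in[0,1]$, we prove that the number of representatives required in the worst case is
\[
\Theta\Big(d\cdot\min\Big\{\frac1{\gamma^2},\ 1+\frac{1-\alpha}{\alpha\gamma}\Big\}\Big).
\]
The lower bound allows the positions and weights of the representatives to be chosen freely, with full knowledge of the electorate. In this range, therefore, no choice of candidates, election rule and fixed weights improves on the size of a randomly drawn committee by more than a constant factor in the worst case. Issue-specific delegation does improve on it, once the participation rate is large compared with the margin.
\end{abstract}

\section{Introduction}\label{sec:intro}

A legislature should be small, and it should decide as the voters would. When politics has one dimension these demands are compatible, since the median voter alone sides with the majority on every yes-or-no question \citep{black}. With $d$ dimensions, a single representative can be relied on only for majorities larger than $d/(d+1)$ \citep{greenberg}. Ordinary majorities call for a committee.

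The simplest committee is drawn by lot. A random sample of $O(d/\gamma^2)$ voters is likely to agree with every majority of margin $\gamma$ at once. One would expect to do much better with some effort. We could recruit candidates whose positions no voter holds, choose among them optimally, and give the winners unequal weights, as proponents of proxy voting suggest \citep{alger}. The committee need not even estimate vote shares, as long as it gets the outcomes right. In one dimension, this effort reduces the committee to a single member.

\citet{am} propose a different remedy. In their Flexible Representative Democracy (FRD), a voter may move her voting power among the elected representatives on each issue. In their simulations fixed weights bring essentially no gain over an unweighted committee, while issue-specific delegation brings a large one. That evidence concerns particular election rules and coin-flip preferences. It leaves open whether participation is really necessary, or whether better candidates and better weights could take its place. We answer this question for the spatial model in high dimension.

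\subsection{Contributions}

Let $k(d,\gamma,\alpha)$ be the number of representatives needed, for the worst electorate in $\R^d$, to agree with every majority of margin at least $\gamma$ when the delegation rate is $\alpha$. Section~\ref{sec:prelims} gives the formal definition. Put
\[
\Lambda(\gamma,\alpha)=\min\Big\{\frac1{\gamma^2},\ 1+\frac{1-\alpha}{\alpha\gamma}\Big\},
\]
where the second term is infinite if $\alpha=0$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for every $a>0$ there is a constant $c_a>0$, such that the following hold for all $d\ge1$, $0<\gamma\le1/2$ and $0\le\alpha\le1$.
\begin{enumerate}
\item $k(d,\gamma,\alpha)\le C\,d\,\Lambda(\gamma,\alpha)$, and uniform default weights suffice.
\item If $\gamma\ge d^{-a}$, then $k(d,\gamma,\alpha)\ge c_a\,d\,\Lambda(\gamma,\alpha)$.
\end{enumerate}
\end{theorem}

The upper bound is simple, and the lower bound is our main contribution. For margins that are at most polynomially small in the dimension, the theorem has three consequences.

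(1) Without flexibility, $\Theta(d/\gamma^2)$ seats are needed. Selection by lot is thus worst-case optimal up to a constant among \emph{all} weighted committees.

(2) Delegation rates $\alpha\le\gamma$ save only a constant factor.

(3) For $\gamma\le\alpha\le1/2$ the number of seats is $\Theta(d/(\alpha\gamma))$, so seats and participation trade off in inverse proportion. It falls to $\Theta(d)$ when $\alpha\ge1-\gamma$.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Direct Democracy}
An \emph{electorate} is a finite nonempty multiset $V\subset\R^d$. An \emph{issue} is an affine function $f:\R^d\to\R$. An agent at $x$ supports the issue if $f(x)>0$ and opposes it if $f(x)<0$. This is how agents with Euclidean preferences choose between two proposals. We consider only issues on which no voter or representative is indifferent. The \emph{popular margin} is
\[
\mu_V(f)=\frac1{|V|}\sum_{x\in V}\sgn f(x).
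\]

\paragraph{Weighted Representatives}
A \emph{committee} $D$ consists of representatives $z_1,\dots,z_k\in\R^d$ and default weights $w_1,\dots,w_k\ge0$ with sum $1$. Its margin is $\mu_D(f)=\sum_l w_l\sgn f(z_l)$. We do not restrict how $D$ is obtained from $V$. In particular, the weights may come from an election, or be the average of the voters' personal proxy choices.

\paragraph{Flexible Representative Democracy}
Following \citet{am}, a delegation is \emph{incisive} if it goes to representatives who agree with the voter on the current issue. If the representatives are unanimous, their side wins. Otherwise, at \emph{delegation rate} $\alpha$, a share $\alpha$ of each vote is delegated incisively and the rest follows the default. The issue then passes if
\begin{equation}\label{eq:outcome}
\alpha\,\mu_V(f)+(1-\alpha)\,\mu_D(f)>0 .
\end{equation}
The left side is also the expected weighted margin when every voter delegates incisively with probability $\alpha$. The case $\alpha=0$ covers Representative Democracy and proxy voting with fixed weights.

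\subsection{Faithful Committees}

\begin{definition}[Faithfulness]
A committee is \emph{$(\gamma,\alpha)$-faithful} to $V$ if every issue with $\mu_V(f)\ge\gamma$ passes at delegation rate $\alpha$. We write $k(d,\gamma,\alpha)$ for the least $k$ such that every electorate in $\R^d$ has a $(\gamma,\alpha)$-faithful committee of at most $k$ representatives.
\end{definition}

Replacing $f$ by $-f$ shows that a faithful committee also rejects every issue with $\mu_V(f)\le-\gamma$. It therefore has perfect agreement on every agenda of clear majorities, including agendas drawn up after it is seated.

\begin{definition}[Tally]
A \emph{tally with $k$ terms} is a function $W(g)=\sum_{l=1}^k c_l\sgn\ip{g}{z_l}$ of a vector $g$, where the $c_l$ are arbitrary reals and $\sgn0=0$. We write $\|W\|$ for the essential supremum of $|W|$.
\end{definition}

A tally is locally constant at every $g$ that is orthogonal to none of the nonzero $z_l$. Hence $\|W\|$ is the maximum of $|W|$ over such $g$.

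We use three standard facts. For the first, see \citet[Section 8.3]{vershynin}.

\begin{fact}\label{fact:vc}
There is an absolute constant $C_0$ such that, for all $x_1,\dots,x_N\in\R^q$ and independent uniform signs $\theta_j$,
\[
\E\sup_{f\ \mathrm{affine}}\Big|\sum_{j}\theta_j\sgn f(x_j)\Big|\le C_0\sqrt{qN}.
\]
By symmetrization, if $D$ consists of $k$ independent uniform draws from $V\subset\R^d$ with equal weights, then $\E\sup_f|\mu_D(f)-\mu_V(f)|\le2C_0\sqrt{d/k}$.
\end{fact}

\begin{fact}[Bonami's lemma; see \citealp{odonnell}, Chapter 9]\label{fact:bonami}
A multilinear polynomial $Y$ of degree at most $t$ in independent uniform signs satisfies $\E Y^4\le9^t(\E Y^2)^2$. By H\"older's inequality, $\E|Y|\ge3^{-t}(\E Y^2)^{1/2}$.
\end{fact}

\begin{fact}[\citealp{hoeffding,mcdiarmid}]\label{fact:tails}
A sum $Z$ of independent hypergeometric variables satisfies $\E e^{Z}\le e^{(e-1)\E Z}$. If $Z$ is a function of $N\ge1$ independent variables, each of which can change it by at most $2$, then $\Pr(Z>\E Z+u)\le e^{-u^2/(2N)}$ for all $u>0$.
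\end{fact}

\section{Related Work}\label{sec:related}

The study of a single spatial representative goes back to \citet{black} and \citet{greenberg}, whose threshold is that of the centerpoint theorem. \citet{ps} and \citet{bs} extend centerpoints to small sets of points with guarantees on the contents of halfspaces. \citet{cohensius} and \citet{anshelevich} analyze proxy voting with spatial preferences, and \citet{pivato} give distributional conditions under which weighted representatives match a large electorate.

In social choice, the closest result is that of \citet{meir}. They show that selection by lot is worst-case optimal for social cost among committee rules that see only the distances between voters and that vote issue by issue. Their bound rests on what the rule does not know. Ours concerns a different objective and holds under full information, because the required committee does not exist.

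In geometry, a subset of $V$ that estimates the share of every halfspace within $\varepsilon$ is an $\varepsilon$-approximation. The sampling bound $O(d/\varepsilon^2)$ cannot be improved for random samples from general classes of VC-dimension $d$ \citep{lls}. For halfspaces in fixed dimension the optimal size has order $\varepsilon^{-2+2/(d+1)}$, with constants depending on $d$ \citep{alexander,matousek}. A faithful committee is a weaker object, since it may use new points and weights and need only get signs right. As a special case, Theorem~\ref{thm:main} shows that $\Omega(d/\varepsilon^2)$ points are needed for weighted $\varepsilon$-approximations by arbitrary points, when $d^{-a}\le\varepsilon\le1/6$. We are not aware of an earlier bound of this order for arbitrary points.

Our counting argument adapts the lower bounds for sketching graph cuts by \citet{andoni} and, most directly, \citet{ckst}. The latter prove that regular graphs with nearly equal cuts must share many edges, and then count graphs. Lemma~\ref{lem:rigid} is a signed hypergraph version of their rigidity statement, proved by the switching argument of \citet{brown}. \citet{liberty} prove related bounds for itemset sketches. These results bound a number of \emph{bits}, whereas one representative has $d$ real coordinates and a real weight, and a committee reports only outcomes. We bridge the gap with a random restriction, a tool from circuit complexity \citep{fss}, and a rounding argument in the style of the Shapley--Folkman lemma \citep{starr}. Placing copies of a hard instance in orthogonal subspaces is a familiar step, used for $\varepsilon$-nets by \citet{kmp}.

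\section{Limits of Fixed Weights}\label{sec:fixed}

We first consider issues $f(x)=\ip gx$ through the origin. We construct an electorate against which every small weighted committee fails, even if it may confine the issues to a subspace of its choice. This extra strength will let us handle delegation in Section~\ref{sec:flex}.

\begin{theorem}\label{thm:core}
For every integer $t\ge2$ there are constants $\kappa,\beta\in(0,1)$ and $C_2>0$, and positive integers $L$ and $p_0$, with the following property. Let $p\ge p_0$ and $1/\beta\le m\le p^{t-1}$ be integers, and put $d_1=L(t+1)p$. There is a finite set $X\subset\R^{d_1}$ whose margin $F(g)=\frac1{|X|}\sum_{x\in X}\sgn\ip gx$ satisfies:
\begin{enumerate}
\item $|F(g)|\le C_2/\sqrt m$ for every $g$.
\item For every set $T$ of at most $\beta d_1$ vectors and every tally $W$ with at most $\kappa d_1m/2$ terms, some $g$ orthogonal to $T$ has
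\[
F(g)\ge\frac{\kappa}{8\sqrt m}\qquad\text{and}\qquad W(g)\le0 .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch: }
The voters are the signed edges of a sparse random hypergraph. We restrict to issues that put enormous weight on a random half of the coordinates. On these issues a constant fraction of the voters remains active, while a representative with $j$ nonzero coordinates remains active with probability $2^{-j}$. A representative then carries only $O(\log d_1)$ bits on average, the same order as a voter. Counting shows that few representatives cannot approximate the margin. Finally we take $L$ orthogonal copies of the hypergraph. A committee that gets all outcomes right must trade the copies off against one another at a common rate, and so it must approximate their margins after all.

\subsection{Margins Are Hard to Approximate}

Fix $t\ge2$ and integers $p$ and $1\le m\le p^{t-1}$. Put
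\[
q=(t+1)p,\qquad n=pm,\qquad \tau=2^{-(t+1)},\qquad \kappa=\frac{\tau^2}{32(t+1)3^t}.
\]
Split the $q$ coordinates of $\R^q$, which we call \emph{vertices}, into parts $A_1,\dots,A_t,B$ of size $p$. A \emph{potential edge} contains one vertex from each part. A \emph{block} is a set of $n$ potential edges, exactly $m$ through each vertex of $B$, with a sign $\theta_e\in\{\pm1\}$ on each. A \emph{random block} chooses the $m$ edges through each $b\in B$ uniformly from the $p^t$ possibilities, independently for different $b$, and uses independent uniform signs.

The edge $e$ is a voter at $x_e=\theta_e\mathbf 1_e$, where $\mathbf 1_e$ is the indicator vector of $e$. For vertex sets $P$ and $J$, define
\[
S(g)=\sum_e\sgn\ip g{x_e},\qquad
S_P(g)=\sum_{e:\,e\cap P\ne\emptyset}\sgn\ip g{x_e},\qquad
Q(J)=\sum_{e\subseteq J}\theta_e .
\]

\begin{lemma}\label{lem:rigid}
Let $Q_0$ and $Q$ belong to two blocks, and let $R$ be a set of vertices. If $N$ edges of the first block lie inside $R$ and are absent from the second, then
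\[
\max_{J\subseteq R}|Q(J)-Q_0(J)|\ge\tau\,3^{-t}\,N/\sqrt m .
\]
\end{lemma}

\begin{proof}
For each potential edge $e\subseteq R$, let $\Delta_e$ be its sign in the second block minus its sign in the first, where an absent edge has sign $0$. Give the vertices of $R\setminus B$ independent uniform signs $\xi_v$. For $b\in R\cap B$ put
\[
Y_b=\sum_{e:\,b\in e\subseteq R}\Delta_e\prod_{v\in e\setminus\{b\}}\xi_v .
\]
Suppose that $N_b$ of the $N$ edges contain $b$. Then $\E Y_b^2\ge N_b$ and $N_b\le m$, so Fact~\ref{fact:bonami} gives $\E|Y_b|\ge3^{-t}N_b/\sqrt m$. Fix signs for which $\sum_b|Y_b|\ge3^{-t}N/\sqrt m$, and choose $\xi_b\in\{\pm1\}$ with $\xi_bY_b=|Y_b|$.

For $\sigma\in\{\pm1\}^{t+1}$, let $J_\sigma$ contain, from the $i$th part, the vertices of $R$ with sign $\sigma_i$. Every potential edge inside $R$ lies in exactly one $J_\sigma$. Therefore
\[
\sum_b|Y_b|=\sum_{e\subseteq R}\Delta_e\prod_{v\in e}\xi_v=\sum_\sigma\sigma_1\cdots\sigma_{t+1}\big(Q(J_\sigma)-Q_0(J_\sigma)\big).
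\]
The last sum has $1/\tau$ terms, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:block}
There is an absolute constant $C_1\ge1$, and for each $t\ge2$ an integer $p_0$, such that for $p\ge p_0$ and $1\le m\le p^{t-1}$ some block satisfies:
\begin{enumerate}
\item[(a)] $|S_P(g)|\le C_1\sqrt{q(m|P|+q)}$ for every vertex set $P$ and every $g$.
\item[(b)] $\|S-W\|>\kappa q\sqrt m$ for every tally $W$ on $\R^q$ with at most $\kappa qm$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that a random block has each property with probability tending to $1$ as $p\to\infty$, uniformly in $m$.

\medskip\noindent\emph{Property (a).}
Let $n_P$ be the number of edges meeting $P$. It is a sum over $b\in B$ of independent hypergeometric variables, and $\E n_P\le m|P|$. By Fact~\ref{fact:tails} and Markov's inequality, $n_P\le2m|P|+q$ except with probability $e^{-q}$.

Now condition on the edges, leaving the signs random. By Facts~\ref{fact:vc} and~\ref{fact:tails}, $\sup_g|S_P(g)|\le(C_0+\sqrt2)\sqrt{qn_P}$ except with probability $e^{-q}$. A union bound over the $2^q$ sets $P$ shows that (a) fails with probability at most $2(2/e)^q$.

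\medskip\noindent\emph{Property (b): restricting the issues.}
Put $\rho=\kappa q\sqrt m$ and $s=\lfloor2\kappa qm/\tau\rfloor$, and note that $\rho\le n$. Suppose that a block violates (b), so that $\|S-W\|\le\rho$ for some tally $W=\sum_lc_l\sgn\ip{\cdot}{z_l}$ with at most $\kappa qm$ terms. We may assume that every $z_l$ is nonzero.

Let $R$ be a uniformly random set of vertices. The number of edges inside $R$ is at most $n$ and has mean $\tau n$. It is thus at least $\tau n/2$ with probability at least $\tau/2$.

Say that $z_l$ \emph{survives} if its support lies in $R$. Since $j2^{-j}\le1/2$ for every integer $j\ge1$, the total size of the surviving supports has mean at most $\kappa qm/2$. It exceeds $s$ with probability at most $\tau/4$. We can therefore fix a set $R$ that contains at least $\tau n/2$ edges and whose surviving supports have total size at most $s$.

List the vertices as $v_1,\dots,v_q$, with those outside $R$ first and those in $R$ in their natural order. Choose $y\in[1,2]^q$ orthogonal to no $z_l$. For $J\subseteq R$ define $g^J$ by
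\[
g^J_{v_j}=\begin{cases}y_{v_j}&\text{if }v_j\in J,\\-K^{\,q+1-j}&\text{if }v_j\notin J.\end{cases}
\]
If $K$ is large enough, the following hold for every $J\subseteq R$.
\begin{itemize}
\item The voter $x_e$ votes $\theta_e$ if $e\subseteq J$, and $-\theta_e$ otherwise. Hence $S(g^J)=2Q(J)-\sum_e\theta_e$.
\item If the support of $z_l$ lies in $J$, then $z_l$ votes $\sgn\ip y{z_l}$. Otherwise it votes $-\sgn(z_l)_v$, where $v$ is the first vertex of its support outside $J$.
\end{itemize}
None of these votes is zero, so $|S(g^J)-W(g^J)|\le\rho$.

The vote of a vector that does not survive is independent of $J$. Consider a surviving vector whose support is $u_1,\dots,u_h$, in order. The indicator that $u_j$ is its first vertex outside $J$ equals
\[
\mathbf 1[u_1,\dots,u_{j-1}\in J]-\mathbf 1[u_1,\dots,u_j\in J].
\]
Let $U$ be the space of functions of $J\subseteq R$ spanned by the constants and by the indicators $\mathbf 1[u_1,\dots,u_j\in J]$ of all surviving vectors. Then $\dim U\le s+1$, and $J\mapsto W(g^J)$ belongs to $U$. It follows that $Q$ is within $\rho/2$ of a member of $U$, in the maximum norm over $J\subseteq R$. That member has norm at most $2n$.

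\medskip\noindent\emph{Property (b): counting.}
Given $R$, the space $U$ is determined by a list of supports of total size at most $s$. Such a list can be written as a word of length $s$ in which each letter is a vertex, a vertex marked as ending a support, or a blank. So there are at most $(2q+1)^s$ possible spaces.

In each possible space, fix in advance a $(\rho/2)$-net of the ball of radius $2n$. By the usual volume bound, $(1+8n/\rho)^{s+1}$ points suffice. A \emph{certificate} is a pair $(R,\psi)$, where $\psi$ is a point of one of the nets for $R$. It \emph{fits} a block if $R$ contains at least $\tau n/2$ edges of the block and $|Q(J)-\psi(J)|\le\rho$ for all $J\subseteq R$. We have shown that some certificate fits every block that violates (b).

Since $n/\rho\le\sqrt m/\kappa$ and $m\le p^{t-1}$, both $2q+1$ and $1+8n/\rho$ are at most $p^t$ for large $p$. The choice of $\kappa$ gives $2ts\le\tau n/8$. The number of certificates is therefore at most
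\begin{equation}\label{eq:count}
2^q\,p^{t(2s+1)}\le2^q\,p^{\,t+\tau n/8}.
\end{equation}

Fix a certificate that fits some block, and fix one such block, with function $Q_0$. Any block that the certificate fits has $|Q-Q_0|\le2\rho$ on all subsets of $R$. By Lemma~\ref{lem:rigid}, that block omits at most
\[
\frac{2\rho\,3^t\sqrt m}{\tau}=\frac{\tau n}{16}
\]
of the edges that the fixed block has inside $R$. It thus contains at least $\tau n/4$ of the $n$ edges of the fixed block.

A random block contains $j$ specified edges with probability at most $(m/p^t)^j\le p^{-j}$. So the certificate fits a random block with probability at most $2^np^{-\tau n/4}$. By \eqref{eq:count} and $q\le(t+1)n$, property (b) fails with probability at most
\[
2^{(t+2)n}\,p^{\,t-\tau n/8}.
\]
This tends to $0$ as $p\to\infty$, because $n\ge p$.
\end{proof}

\subsection{From Outcomes to Margins}

Lemma~\ref{lem:block} does not yet constrain a committee, which needs only the sign of the margin. The next lemma shows that getting the sign of a sum right forces a linear approximation of its terms.

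\begin{lemma}\label{lem:linear}
Let $\Omega_1,\dots,\Omega_L$ be finite nonempty subsets of $[-M,M]\times\R$, each closed under negation. Suppose that every choice of $(s_i,w_i)\in\Omega_i$ with $\sum_iw_i\le0$ has $\sum_is_i\le\Gamma$. Then there is $\lambda\ge0$ with
\[
\sum_{i=1}^L\ \max_{(s,w)\in\Omega_i}|s-\lambda w|\le\Gamma+2M .
\]
\end{lemma}

\begin{proof}
Consider the linear program that chooses a probability distribution on each $\Omega_i$ to maximize $\sum_i\E s_i$ subject to $\sum_i\E w_i\le0$. It is feasible by symmetry. Apart from nonnegativity it has $L+1$ constraints, so a basic optimal solution has at most $L+1$ positive variables. All but at most one of its distributions are therefore point masses.

Replace the exceptional distribution by the point of its support with the least $w$. This preserves feasibility and lowers the objective by at most $2M$. Hence the optimum is at most $\Gamma+2M$.

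By duality, the optimum equals $\min_{\lambda\ge0}\sum_i\max_{\Omega_i}(s-\lambda w)$. By symmetry, each maximum equals $\max_{\Omega_i}|s-\lambda w|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Take the block of Lemma~\ref{lem:block}, and put
\[
\beta=\Big(\frac{\kappa}{16C_1}\Big)^2,\qquad L=\Big\lceil\frac{48C_1}{\kappa}\Big\rceil,\qquad u=q\sqrt m .
\]
Write $\R^{d_1}=(\R^q)^L$, and let $X$ contain one copy of the block in each factor. For $g=(g_1,\dots,g_L)$ we have $F(g)=\frac1{Ln}\sum_iS(g_i)$. Property (a) gives
\begin{equation}\label{eq:range}
|S_P(g_i)|\le C_1q\sqrt{m+1}\le\tfrac32C_1u\qquad\text{for every }P.
\end{equation}
Taking $P$ to be all vertices proves the first claim, with $C_2=2C_1(t+1)$.

Suppose that the second claim fails for some $T$ and $W$. Since $u/n\ge1/\sqrt m$, every $g$ orthogonal to $T$ then satisfies
\begin{equation}\label{eq:assume}
W(g)\le0\quad\Longrightarrow\quad\sum_iS(g_i)\le\kappa Lu/8 .
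\end{equation}

\medskip\noindent\emph{Eliminating $T$.}
The equations $\ip gz=0$ for $z\in T$ can be solved for a set $P$ of at most $\beta Lq$ coordinates, as linear functions of the remaining coordinates. Let $P_i$ be the part of $P$ in the $i$th factor, and let $y_i$ be the vector of free coordinates in that factor.

The function $S^i=S-S_{P_i}$ of $g_i$ depends only on $y_i$, and $|S^i|\le3C_1u$ by \eqref{eq:range}. Put $\delta_i=\sup|S_{P_i}|$. By property (a), concavity of the square root and $\beta m\ge1$,
\begin{equation}\label{eq:dirty}
\sum_i\delta_i\le C_1Lq\sqrt{\beta m+1}\le2C_1\sqrt\beta\,Lu=\kappa Lu/8 .
\end{equation}

\medskip\noindent\emph{Splitting the tally.}
After this substitution, each term of $W$ has the form $c\,\sgn\big(\ell_1(y_1)+\dots+\ell_L(y_L)\big)$ with linear forms $\ell_i$. Discard the term if all of its forms are zero. Otherwise assign it to the first $i$ with $\ell_i\ne0$. Let $W_i(y_i)$ be the sum of $c\,\sgn\ell_i(y_i)$ over the terms assigned to $i$.

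Call $y_i$ \emph{generic} if none of the forms occurring in $S^i$ or $W_i$ vanishes at it, and put
\[
\Omega_i=\big\{(S^i(y_i),W_i(y_i)) : y_i\text{ generic}\big\}.
\]
This set is finite, nonempty and closed under negation.

Given generic $y_1,\dots,y_L$, let $g$ be the vector orthogonal to $T$ whose free coordinates are $(K^Ly_1,K^{L-1}y_2,\dots,Ky_L)$. For large $K$ we have $W(g)=\sum_iW_i(y_i)$, and the scaling does not change any $S^i$. By \eqref{eq:assume} and \eqref{eq:dirty},
\[
\sum_iW_i(y_i)\le0\quad\Longrightarrow\quad\sum_iS^i(y_i)\le\kappa Lu/4 .
\]

\medskip\noindent\emph{The contradiction.}
Apply Lemma~\ref{lem:linear} with $\Gamma=\kappa Lu/4$ and $M=3C_1u$, noting that $2M\le\kappa Lu/8$. Regard $W_i$ as a tally on $\R^q$ that ignores the coordinates in $P_i$. We obtain $\lambda$ such that
\[
\sum_i\|S-\lambda W_i\|\le\sum_i\|S^i-\lambda W_i\|+\sum_i\delta_i\le\kappa Lu/2 .
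\]
The tallies $W_i$ have at most $\kappa Lqm/2$ terms in total, so at least $L/2$ of them have at most $\kappa qm$ terms. For each of those, property (b) gives $\|S-\lambda W_i\|>\kappa u$. The sum therefore exceeds $\kappa Lu/2$, a contradiction.
\end{proof}

\section{Adding Participation}\label{sec:flex}

We now prove Theorem~\ref{thm:main}. Equation~\eqref{eq:outcome} suggests two ways for a committee to succeed. It can track the popular margin, or it can stay so evenly divided that the delegating voters decide. We first construct committees of both kinds, and then show that the better of the two is optimal up to a constant.

\subsection{Two Faithful Committees}

\begin{proposition}\label{prop:upper}
Every electorate in $\R^d$ has a $(\gamma,\alpha)$-faithful committee with uniform weights and $O(d/\gamma^2)$ members. If $\alpha>0$, it also has one with uniform weights and $2\lceil d\max\{1,\frac{1-\alpha}{\alpha\gamma}\}\rceil$ members.
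\end{proposition}

\begin{proof}
By Fact~\ref{fact:vc}, a random sample of $O(d/\gamma^2)$ voters satisfies $\sup_f|\mu_D(f)-\mu_V(f)|<\gamma$ with probability at least $1/2$. Then $\mu_V(f)\ge\gamma$ implies $\mu_D(f)>0$, and $f$ passes at every delegation rate.

For the second committee, let $h=\lceil d\max\{1,\frac{1-\alpha}{\alpha\gamma}\}\rceil$. Take a voter $o$ and vectors $\xi_1,\dots,\xi_h$, any $d$ of which are linearly independent. Seat the $h$ pairs $o\pm K\xi_j$. By compactness we can choose $K$ so large that, for every $g\ne0$, at most $d-1$ indices satisfy
\begin{equation}\label{eq:flat}
K|\ip g{\xi_j}|\le|g|\operatorname{diam}V .
\end{equation}

Let $f(x)=f(o)+\ip g{x-o}$ have $\mu_V(f)\ge\gamma$. If $f(o)>0$, every pair contains a supporter. If $f(o)<0$, then $g\ne0$ and $|f(o)|\le|g|\operatorname{diam}V$, because some voter supports $f$. A pair with no supporter then satisfies \eqref{eq:flat}.

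In both cases at most $d-1$ pairs lack a supporter. So some representative supports $f$, and $\mu_D(f)\ge-(d-1)/h$. The left side of \eqref{eq:outcome} is at least $\alpha\gamma-(1-\alpha)(d-1)/h$, which is positive.
\end{proof}

This proves the first part of Theorem~\ref{thm:main}.

\subsection{The Matching Lower Bound}

Large margins need only a simple bound, which holds because a small committee fails even to \emph{cover} the issues in the sense of \citet{am}.

\begin{proposition}\label{prop:simplex}
For $\gamma\le1/2$ and every $\alpha$, we have $k(d,\gamma,\alpha)>(d+1)/4$.
\end{proposition}

\begin{proof}
Let $V$ consist of $d+1$ affinely independent points, and consider $k\le(d+1)/4$ representatives. An affine function is specified by its vector $y$ of values on $V$. Its values at the representatives are $Zy$ for a $k\times(d+1)$ matrix $Z$ with $Z\mathbf1=\mathbf1$.

Since $Z$ has rank at most $k$, some $y^0$ with at most $k$ nonzero entries also satisfies $Zy^0=\mathbf1$. Take $y=\mathbf1-Ky^0$, with $K>1$ chosen so that no entry vanishes. Every representative opposes this issue, while its popular margin is at least $1-2k/(d+1)\ge1/2$.
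\end{proof}

For small margins, we find an issue on which the heaviest representatives all oppose the majority and the others give it no net support.

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
Put $t=\lceil2a\rceil+2$ and take the constants of Theorem~\ref{thm:core}. All constants below depend only on $a$. By Proposition~\ref{prop:simplex} and $\Lambda\le\gamma^{-2}$, we may assume that $\gamma$ is smaller than any given constant. Since $\gamma\ge d^{-a}$, the dimension $d$ is then larger than any given constant. Put
\[
p=\Big\lfloor\frac d{2L(t+1)}\Big\rfloor,\qquad
m=\Big\lfloor\Big(\frac\kappa{16\gamma}\Big)^2\Big\rfloor,\qquad
d_1=L(t+1)p,\qquad d_2=d-d_1 .
\]
We then have $p\ge p_0$, $d/4\le d_1\le d/2$ and $1/\beta\le m\le d^{2a}\le p^{t-1}$. Let $X\subset\R^{d_1}$ be given by Theorem~\ref{thm:core}. Note that $\kappa/(8\sqrt m)\ge2\gamma$, and that $C_2/\sqrt m\le C_3\gamma$ for $C_3=32C_2/\kappa$.

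\medskip\noindent\emph{The electorate.}
Choose a set $\Xi$ of $\lceil d/\gamma\rceil$ vectors in $\R^{d_2}$, any $d_2$ of which are linearly independent. The electorate $V\subset\R^{d_1}\times\R^{d_2}$ has two voters, $(x,\xi)$ and $(x,-\xi)$, for every $x\in X$ and $\xi\in\Xi$.

Let $D$ be a $(\gamma,\alpha)$-faithful committee with $k$ representatives $(z_l,z_l')$ and weights $w_l$. If $k>\kappa d_1m/2$, then $k=\Omega(d/\gamma^2)$ and we are done. Assume from now on that $k\le\kappa d_1m/2$.

\medskip\noindent\emph{The issue.}
Put $h=\lfloor\beta d_1\rfloor$, so that $1\le h<d_2$ and $h=\Omega(d)$. Let $H$ index the $\min\{h,k\}$ heaviest representatives. Apply Theorem~\ref{thm:core} to $T=\{z_l:l\in H\}$ and $W(g)=\sum_lw_l\sgn\ip g{z_l}$. It gives a vector $g$ orthogonal to $T$ with
\[
2\gamma\le F(g)\le C_3\gamma\qquad\text{and}\qquad W(g)\le0 .
\]
Choose a nonzero $g'\in\R^{d_2}$ orthogonal to $z'_l$ for all $l\in H$, and consider the two issues
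\[
f_\pm(x,x')=K^2\ip gx\pm K\ip{g'}{x'}-1 .
\]
For large $K$, every voter and every representative votes according to the first nonzero one of these three terms.

The voters with $\ip gx\ne0$ contribute $F(g)$ to the popular margin. The other voters cancel in pairs, except when $\xi$ is orthogonal to $g'$, in which case both oppose. Fewer than $d_2$ members of $\Xi$ are orthogonal to $g'$, so these exceptions are at most a $\gamma$ fraction of $V$. Thus
\[
\gamma\le\mu_V(f_\pm)\le C_3\gamma .
\]

The representatives decided by the first term contribute $W(g)\le0$ to $\mu_D(f_\pm)$. Those decided by the second term contribute opposite amounts to $f_+$ and $f_-$. Let $f$ be one of the two issues on which their contribution is at most $0$. All remaining representatives oppose $f$, and they include every member of $H$. Hence
\[
\mu_D(f)\le-\sum_{l\in H}w_l .
\]

\medskip\noindent\emph{The number of seats.}
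Since $D$ is faithful, $f$ passes. In particular some representative supports it, so $k>h$. It follows that $|H|=h$ and $\sum_{l\in H}w_l\ge h/k$. The committee is divided on $f$, so \eqref{eq:outcome} gives
\[
\alpha C_3\gamma>(1-\alpha)\frac hk .
\]
This is impossible if $\alpha=0$. For $\alpha>0$ we conclude that
\[
k>h\max\Big\{1,\ \frac{1-\alpha}{C_3\alpha\gamma}\Big\}=\Omega\Big(d\Big(1+\frac{1-\alpha}{\alpha\gamma}\Big)\Big).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

\citet{am} observed in simulations that fixed weights help little and that issue-specific weights help a great deal. Theorem~\ref{thm:main} gives a worst-case counterpart in the spatial model, valid for every election rule and every pool of candidates. It also shows that the right design depends on turnout. When the delegation rate is below the margin, a miniature of the electorate is optimal up to a constant. Above it, the same is true of a deliberately polarized committee, whose members may lie far outside the range of the voters.

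\paragraph{The Agenda}
Faithfulness protects the majority against issues chosen with knowledge of the committee. This matters when representatives write the legislation. If instead $r$ issues are fixed before the committee is drawn, Hoeffding's inequality shows that $O(\gamma^{-2}\log(2r))$ random voters suffice. Our lower bound does not apply to such a short, fixed agenda.

\paragraph{The Decision Rule}
The quadratic dependence on $1/\gamma$ is a cost of weighted majority voting, and a rule tailored to the electorate can avoid it. By the $\varepsilon$-net theorem \citep{blumer}, some set of $O((d/\gamma)\log(1/\gamma))$ voters meets every difference of two halfspaces that contains a $\gamma$ fraction of $V$. If $\mu_V(f)\ge\gamma$ and $\mu_V(f')\le-\gamma$, then one of these voters supports $f$ and opposes $f'$.

Now accept an issue exactly when its supporters in this set include all the supporters there of some issue with margin at least $\gamma$. This monotone rule agrees with every majority of margin $\gamma$. It is, however, far less transparent than a count of votes.

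\paragraph{Future Work}
Our lower bound assumes $\gamma\ge d^{-a}$, and we have not optimized its constant, which is very small. Some condition relating $\gamma$ to $d$ is necessary. One representative suffices when $d=1$, and $O_d(\gamma^{-2+2/(d+1)})$ suffice for every fixed $d$ \citep{matousek}. We do not determine the correct exponent in fixed dimension $d\ge2$.

We have also assumed a common delegation rate and unrestricted candidates. The lower bound continues to hold if representatives must be voters, and it remains tight there for $\alpha\le\gamma$. The right trade-off for such committees at higher rates is open, as is the case in which the two sides of an issue participate unequally.

\end{document}
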